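\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\NY}{N_{\mathcal{Y}}^r}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\y}{\mathsf{y}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}

\begin{document}
\title{A Short Derivation of the Asymptotic Null Distribution of the Relative Density of the $r$-Factor Proximity Catch Digraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proximity catch digraphs convert a point pattern into a directed graph whose arc density can serve as a test statistic. For independent uniform points in a triangle and each factor $r\in[1,\infty)$, Ceyhan, Priebe and Wierman proved that the relative density of the $r$-factor digraph is asymptotically normal, and found its mean and asymptotic variance explicitly. Their variance calculation classifies the shapes of a random polygon and integrates over the region belonging to each shape. This article gives a simpler proof of the same theorem, explicit formulas included. The area of the polygon is written as a sum of three functions of one barycentric coordinate each. The variance then follows from a single identity, valid for all finite $r\ge1$, which involves only one-dimensional integrals of polynomials. No shapes are classified, and the remaining algebra can be done by hand.
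\end{abstract}

\section{Introduction}
Random digraphs built from the relative positions of two classes of points are used in classification and in spatial statistics. Priebe, DeVinney and Marchette \cite{PDM} studied the domination number of the class cover catch digraph on the line. Ceyhan and Priebe \cite{CP} used the domination number of a planar relative, the $r$-factor (or proportional-edge) proximity catch digraph, to test for segregation and association.

Ceyhan, Priebe and Wierman \cite{CPW} proposed a test based on the relative density of the latter digraph. Their main result, Theorem 2 of \cite{CPW}, gives the limiting distribution of this statistic for uniform data in a triangle. Normality is a consequence of the theory of $U$-statistics, so the difficulty lies in the mean $\mu(r)$ and, above all, the asymptotic variance $\nu(r)$. The variance depends on the $\Gamma_1$-region of a point $x$, which is the polygon of points that send an arc to $x$. In \cite{CPW} the range of $r$ is cut into four intervals, the possible shapes of this polygon are listed, and two double integrals are evaluated for each shape. The interval $[4/3,3/2)$, which is the one presented there, has six shapes. The later account \cite{C10} refers to \cite{CPW} for the proof, and we know of no other derivation.

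In this article we prove the theorem for all $r$ without determining any of these shapes. The area of the $\Gamma_1$-region is additive in the barycentric coordinates of $x$, and is a quadratic polynomial plus a correction. Each term of the correction is supported where two features of the problem disappear: the proximity region is not truncated by the triangle, and two such terms do not interact through the boundary of the triangle. This yields one formula, Equation (\ref{eq:master}), for all four intervals.

Several ingredients are known. The $\Gamma_1$-region is already cut along the vertex regions in \cite[Appendix 1]{CPW}. Manukyan and Ceyhan \cite{MC} applied barycentric coordinates to these digraphs, and identified the vertex region of a point by its largest coordinate. The inclusion--exclusion formula for that coordinate is the classical law of the largest uniform spacing; see Fisher \cite{F}. These facts are proved below where needed. The only result we quote is Hoeffding's central limit theorem \cite{H}.

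Section \ref{sec:prelim} contains the definitions and Section \ref{sec:asy} the theorem. The moments are derived in Appendix 1 and expanded in powers of $r$ in Appendix 2.

\section{Preliminaries}\label{sec:prelim}
\subsection{$r$-Factor Proximity Maps}
Fix a nondegenerate triangle $T\subset\R^2$ with vertex set $\Y=\{\y_1,\y_2,\y_3\}$. The segments joining the centroid to the edge midpoints cut $T$ into three \emph{vertex regions} $R(\y_i)\ni\y_i$; points on a common boundary are assigned arbitrarily. For $x\in T$, let $d_i(x)$ be the distance from $\y_i$ to the line through $x$ parallel to the edge opposite $\y_i$. For $r\in[1,\infty)$ the \emph{proximity region} of $x\in R(\y_i)$ is
$$\NY(x)=\{z\in T:\ d_i(z)\le r\,d_i(x)\}.$$
For $r=\infty$ it is all of $T$, unless $x$ is a vertex, in which case it is $\{x\}$.

\subsection{Data-Random Digraphs and Relative Density}
Throughout, the null hypothesis is in force: $X,X_1,X_2,\ldots$ are independent and uniform on $T$. The \emph{proximity catch digraph} on $X_1,\ldots,X_n$ has an arc from $X_i$ to $X_j$, $i\neq j$, when $X_j\in\NY(X_i)$. Its \emph{relative density} is
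$$\rho_n(r)=\frac1{n(n-1)}\sum_{i<j}h_{ij},\qquad h_{ij}=\I\{X_j\in\NY(X_i)\}+\I\{X_i\in\NY(X_j)\}.$$
Put $\mu(r)=\E[\rho_n(r)]$ and $\nu(r)=\Cov[h_{12},h_{13}]$. The relative areas of the proximity region and of the $\Gamma_1$-region of $x$ are
$$a(x)=P\bigl(X\in\NY(x)\bigr),\qquad b(x)=P\bigl(x\in\NY(X)\bigr).$$
Given $X_1$, the variables $h_{12}$ and $h_{13}$ are independent with mean $a(X_1)+b(X_1)$. Hence
\begin{equation}\label{eq:proj}
\mu(r)=\E[a(X)]=\E[b(X)],\qquad \nu(r)=\Var[a(X)+b(X)].
\end{equation}

Hoeffding's theorem \cite[Theorem 7.1]{H} states that if $h$ is a symmetric, square-integrable kernel of two iid variables and $U_n=\binom n2^{-1}\sum_{i<j}h(X_i,X_j)$, then $\sqrt n\,(U_n-\E[U_n])$ converges in law to $\N(0,4\zeta)$, where $\zeta=\Var\bigl[\E[h(X_1,X_2)\mid X_1]\bigr]$. Since $2\rho_n(r)$ is such a statistic,
\begin{equation}\label{eq:clt}
\sqrt n\,\bigl(\rho_n(r)-\mu(r)\bigr)\stackrel{\mathcal L}{\longrightarrow}\N\bigl(0,\nu(r)\bigr).
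\end{equation}

\section{Asymptotic Normality Under the Null Hypothesis}\label{sec:asy}
We begin with coordinates that remove the shape of $T$ from the problem. Let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates on $T$, and set
$$u_i=1-\lambda_i,\qquad m=\min(u_1,u_2,u_3),\qquad Q=u_1^2+u_2^2+u_3^2.$$
Thus $0\le u_i\le1$, $u_1+u_2+u_3=2$ and $m\le2/3$. Inside a probability or an expectation, functions on $T$ written without an argument are evaluated at $X$. We write $t_+=\max(t,0)$. Unless stated otherwise, $r$ is finite.

\medskip\noindent{\bf Theorem 1:}
If $x\in R(\y_i)$, then $u_i(x)=m(x)$ and $\NY(x)=\{z\in T:u_i(z)\le r\,m(x)\}$. The variables $u_1(X),u_2(X),u_3(X)$ are exchangeable, and the first two have joint density $2$ on $\{(u,v)\in[0,1]^2:u+v\ge1\}$. In particular, as shown in \cite{CPW}, the law of $\rho_n(r)$ is the same for every triangle.

\medskip\noindent{\bf Proof:}
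The medians lie on the lines $u_i=u_j$, so $u_i$ is the smallest coordinate on $R(\y_i)$. Also $u_i$ is $d_i$ divided by the altitude from $\y_i$, which gives the description of $\NY(x)$. Any two of the $u_i$ map $T$ affinely and bijectively onto the stated triangle of area $1/2$, and they determine the third. $\blacksquare$

\medskip
It follows that $u_1(X)$ has density $2u$ on $[0,1]$. Given $u_1=u$, the other two coordinates are $1-u\xi$ and $1-u(1-\xi)$, with $\xi$ uniform on $[0,1]$. Therefore
\begin{equation}\label{eq:Q}
\E[Q\mid u_1=u]=2-2u+\tfrac53u^2,\qquad \E[Q]=\tfrac32,\qquad \E[Q^2]=3\,\E[u_1^2Q]=\tfrac{34}{15}.
\end{equation}

\subsection{The Areas of the Proximity Region and the $\Gamma_1$-Region}
For $u,t\in[0,1]$ define
\begin{align*}
k_1(u)&=u^2, & q_1(t)&=-1-\tfrac43t+\tfrac56t^2,\\
k_2(u)&=-(2u-r)_+^2, & q_2(t)&=-\tfrac56-2t+\tfrac43t^2,\\
k_3(u)&=\tfrac13(3u-2r)_+^2, & q_3(t)&=-1-2t+\tfrac32t^2.
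\end{align*}

\noindent{\bf Lemma 1:}
For $u\in[0,1]$,
$$P(rm\le u)=\frac3{r^2}\sum_{j=1}^3k_j(u),\qquad
\E\bigl[(Q-3)\,\I\{rm\le u\}\bigr]=\frac3{r^2}\sum_{j=1}^3k_j(u)\,q_j(u/r).$$

\noindent{\bf Proof:}
Put $t=u/r\le1$ and $\Delta_j=\{u_1\le t,\ldots,u_j\le t\}$. Let $p\in\R^3$ have its first $j$ entries equal to $t$ and the others equal to $1$. The entries of $p$ add up to $2+s$, where $s=jt-j+1$. So $\Delta_j$ consists of the points with $(u_1,u_2,u_3)=p-y$, where $y_i\ge0$ and $\sum y_i=s$. This is a null set if $s\le0$, and otherwise a copy of $T$ scaled by $s$. Hence $P(\Delta_j)=s_+^2$.

If $s>0$, the conditional law of $(u_1,u_2,u_3)$ on $\Delta_j$ is the unconditional law of $p-s(\lambda_1,\lambda_2,\lambda_3)$. Since $\E[\lambda_i]=1/3$ and $\E[\lambda_i^2]=1/6$,
$$\E[Q-3\mid\Delta_j]=-j(1-t^2)-\tfrac23s(2+s)+\tfrac12s^2=q_j(t).$$
By inclusion--exclusion and exchangeability, the integral of a symmetric function of the $u_i$ over $\{m\le t\}$ is the sum of its integrals over $\Delta_1,\Delta_2,\Delta_3$ with weights $3,-3,1$. The $j$th weight times $P(\Delta_j)$ equals $3k_j(u)/r^2$. $\blacksquare$

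\medskip
Now set
$$k=k_2+k_3,\qquad K=k(u_1)+k(u_2)+k(u_3),\qquad A=(1-r^2m^2)_+.$$

\noindent{\bf Lemma 2:}
On $T$ we have $a=1-A$ and $b=1-(Q+K)/r^2$.

\medskip\noindent{\bf Proof:}
The region $\NY(x)$ is a copy of $T$ scaled by $\min(1,r\,m(x))$, which gives $a$. Next, $x\notin\NY(X)$ exactly when, for some $i$, both $X\in R(\y_i)$ and $r\,m(X)<u_i(x)$. By exchangeability, the vertex region containing $X$ is uniformly distributed and independent of $m(X)$. As $m(X)$ has no atoms,
\begin{equation}\label{eq:b}
1-b(x)=\frac13\sum_{i=1}^3P\bigl(r\,m(X)\le u_i(x)\bigr).
\end{equation}
By Lemma 1, the right side is $(Q(x)+K(x))/r^2$. $\blacksquare$

\subsection{The Limiting Distribution}
The following is Theorem 2 of \cite{CPW}.

\medskip\noindent{\bf Theorem 2:}
Let $X_1,X_2,\ldots$ be independent and uniform on $T$, and let $r\in[1,\infty)$. Then $\nu(r)>0$ and
$$\frac{\sqrt n\,\bigl(\rho_n(r)-\mu(r)\bigr)}{\sqrt{\nu(r)}}\stackrel{\mathcal L}{\longrightarrow}\N(0,1).$$
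The mean is
$$\mu(r)=\begin{cases}\frac{37}{216}r^2,& 1\le r<3/2,\\[2pt]
-\frac18r^2+4-8r^{-1}+\frac92r^{-2},& 3/2\le r<2,\\[2pt]
1-\frac32r^{-2},& r\ge2.\end{cases}$$
On $[1,4/3)$, $[4/3,3/2)$, $[3/2,2)$ and $[2,\infty)$, the variance $\nu(r)$ equals $\nu_1(r)$, $\nu_2(r)$, $\nu_3(r)$ and $\nu_4(r)$ respectively, where
\begin{align*}
58320\,r^4\nu_1(r)={}&3007r^{10}-13824r^9+898r^8+77760r^7-117953r^6+48888r^5\\
&-24246r^4+60480r^3-38880r^2+3888,\\
233280\,r^4\nu_2(r)={}&5467r^{10}-37800r^9+61912r^8+46588r^6-191520r^5\\
&+13608r^4+241920r^3-155520r^2+15552,\\
-960\,r^6\nu_3(r)={}&7r^{12}-72r^{11}+312r^{10}-5332r^8+15072r^7+13704r^6-139264r^5\\
&+273600r^4-242176r^3+103232r^2-27648r+8640,\\
15\,r^6\nu_4(r)={}&15r^4-11r^2-48r+25.
\end{align*}
For $r=\infty$ the statistic is degenerate: $\rho_n(\infty)=1$ almost surely.

\medskip\noindent{\bf Proof:}
By Lemma 2, $a+b$ is continuous on $T$. At the centroid it is at least $a=\min(1,2r/3)^2$. At a vertex, by (\ref{eq:b}), it equals $1-\frac23P(m\le1/r)$. This is $1/3$ if $r\le3/2$ and is less than $1$ in any case, so it is always below the value at the centroid. Thus $a+b$ is not constant, $\nu(r)>0$ by (\ref{eq:proj}), and the convergence follows from (\ref{eq:clt}). The formulas for $\mu$ and $\nu$ are proved in Appendices 1 and 2. For $r=\infty$, almost surely every proximity region is $T$, so all arcs are present. $\blacksquare$

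\section{Discussion and Conclusions}
The derivation in \cite{CPW} needs the shape of the $\Gamma_1$-region in order to find its area. Equation (\ref{eq:b}) gives the area directly, and the additive form lets us condition on one coordinate at a time. The rest depends on $k(u)$ vanishing for $u\le r/2$. Because $r(4-r)\le4$, the truncation in $A$ is inactive where $k(u_1)\ne0$. Because $r\ge1$, the joint density of $(u_1,u_2)$ is constant on the square that supports $k(u_1)k(u_2)$.

The argument also accounts for the breakpoints in Theorem 2. The term $k_2$ is present only for $r<2$, and $k_3$ only for $r<3/2$. The support of $k(u_1)$ overlaps $R(\y_1)$ only for $r<4/3$, and the whole effect of this overlap is
$$\nu_1(r)-\nu_2(r)=-\frac{(4-3r)^5(r+4)}{8640}.$$
We have considered uniform data only; the results of \cite{CPW} under segregation and association alternatives are not treated here.

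\begin{thebibliography}{9}
\bibitem{C10} E. Ceyhan (2010). A comparison of two proximity catch digraph families in testing spatial clustering. Technical Report KU-EC-10-3, arXiv:1010.4436.
\bibitem{CP} E. Ceyhan and C. E. Priebe (2005). The use of domination number of a random proximity catch digraph for testing spatial patterns of segregation and association. \emph{Statist. Probab. Lett.} 73, 37--50.
\bibitem{CPW} E. Ceyhan, C. E. Priebe and J. C. Wierman (2006). Relative density of the random $r$-factor proximity catch digraph for testing spatial patterns of segregation and association. \emph{Comput. Statist. Data Anal.} 50, 1925--1964. Numbering follows arXiv:0802.0622.
\bibitem{F} R. A. Fisher (1929). Tests of significance in harmonic analysis. \emph{Proc. Roy. Soc. A} 125, 54--59.
\bibitem{H} W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
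\bibitem{MC} A. Manukyan and E. Ceyhan (2017). Classification using proximity catch digraphs. Technical report, arXiv:1705.07600.
\bibitem{PDM} C. E. Priebe, J. G. DeVinney and D. J. Marchette (2001). On the distribution of the domination number for random class cover catch digraphs. \emph{Statist. Probab. Lett.} 55, 239--246.
\end{thebibliography}

\section*{Appendix 1: Derivation of $\mu(r)$ and $\nu(r)$}
Integrals without limits are over $u\in[0,1]$. From (\ref{eq:proj}), (\ref{eq:Q}) and Lemma 2,
\begin{equation}\label{eq:mu}
r^2\bigl(1-\mu(r)\bigr)=\tfrac32+\E[K],\qquad \E[K]=6\int u\,k(u)\,du.
\end{equation}
Put $H=r^2A+Q-3$. Then $H+K=r^2(2-a-b)-3$, which has mean $2\,\E[K]$ by (\ref{eq:mu}). Hence
\begin{equation}\label{eq:split}
r^4\nu(r)=\E[H^2]+2\,\E[HK]+\bigl(\E[K^2]-4\,\E[K]^2\bigr).
\end{equation}
We take the three terms in turn.

\medskip\noindent\emph{The first term.}
We have
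$$A=\int2u\,\I\{rm\le u\}\,du,\qquad A^2=\int4u(1-u^2)\,\I\{rm\le u\}\,du,$$
and $\E[(Q-3)^2]=34/15$ by (\ref{eq:Q}). Expanding $H^2$ and applying Lemma 1 gives
\begin{align}
\E[H^2]&=\tfrac{34}{15}+4r^2\int u\,\E\Bigl[\bigl(r^2(1-u^2)+Q-3\bigr)\I\{rm\le u\}\Bigr]du\nonumber\\
&=\tfrac{34}{15}+12\sum_{j=1}^3\int u\,k_j(u)\bigl[r^2(1-u^2)+q_j(u/r)\bigr]du.\label{eq:H2}
\end{align}
The constant and the term $j=1$ add up to
$$\frac{34}{15}+r^2-3-\frac{16}{5r}+\frac5{3r^2}=r^4\nu_4(r).$$
For $r\ge2$ we have $k_2=k_3=0$, so this already proves $\nu=\nu_4$ there.

\medskip\noindent\emph{The second term.}
By exchangeability,
\begin{equation}\label{eq:HK}
2\,\E[HK]=12\int u\,k(u)\,\E[H\mid u_1=u]\,du,
\end{equation}
and only $u>r/2$ contributes. Given $u_1=u>r/2$, the variable $M=\min(u_2,u_3)$ is uniform on $[1-u,1-u/2]$. In particular
$$rm\le r(1-u/2)\le r(4-r)/4\le1,$$
so $A=1-r^2m^2$. Moreover $m^2=M^2-(M^2-u^2)_+$ and $u\ge1-u$, so
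$$\E[m^2\mid u_1=u]=1-\tfrac32u+\tfrac7{12}u^2-\frac{(2-3u)_+^2(2+3u)}{12u}.$$
The last fraction is $\frac2u\int_u^{1-u/2}(t^2-u^2)\,dt$ for $u<2/3$, and zero otherwise. Together with (\ref{eq:Q}) this gives
\begin{equation}\label{eq:Hu}
\E[H\mid u_1=u]=r^2-r^4\bigl(1-\tfrac32u+\tfrac7{12}u^2\bigr)-1-2u+\tfrac53u^2+\frac{r^4(2-3u)_+^2(2+3u)}{12u}.
\end{equation}
Since $k_3$ vanishes for $u\le2/3$, the contribution of the last summand to (\ref{eq:HK}) is
$$-r^4\int(2u-r)_+^2(2-3u)_+^2(2+3u)\,du=-\frac{r^4(4-3r)_+^5(r+4)}{8640}.$$
Here we used $\int_c^d(u-c)^2(d-u)^2\ell(u)\,du=\frac1{30}(d-c)^5\,\ell\bigl(\frac{c+d}2\bigr)$ for affine $\ell$, with $c=r/2$ and $d=2/3$.

\medskip\noindent\emph{The third term.}
The product $k(u_1)k(u_2)$ is supported in $[1/2,1]^2$, where $(u_1,u_2)$ has density $2$. Thus $\E[k(u_1)k(u_2)]=2(\int k)^2$, and the third term of (\ref{eq:split}) is
$$V=6\int u\,k(u)^2\,du+12\Bigl(\int k(u)\,du\Bigr)^2-\Bigl(12\int u\,k(u)\,du\Bigr)^2.$$

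\noindent\emph{The sum.}
Combining the terms $j=2,3$ of (\ref{eq:H2}) with the polynomial part of (\ref{eq:Hu}), we obtain, for every $r\in[1,\infty)$,
\begin{equation}\label{eq:master}
\boxed{\ \nu(r)=\nu_4(r)+\frac{S_2+S_3+V}{r^4}-\frac{(4-3r)_+^5(r+4)}{8640}\ }
\end{equation}
where
\begin{align*}
S_j&=12\int u\,k_j(u)\bigl[w(u)+q_j(u/r)\bigr]du,\\
w(u)&=r^2(2-u^2)-r^4\bigl(1-\tfrac32u+\tfrac7{12}u^2\bigr)-1-2u+\tfrac53u^2.
\end{align*}

\section*{Appendix 2: Expansion of $\mu(r)$ and $\nu(r)$ in Powers of $r$}
It remains to multiply out (\ref{eq:mu}) and (\ref{eq:master}). Let $J_{j,n}=12\int u^nk_j(u)\,du$. Then $J_{2,n}=0$ for $r\ge2$, and $J_{3,n}=0$ for $r\ge3/2$. The other values come from
$$\int_c^1u^n(u-c)^2\,du=\frac1{n+3}-\frac{2c}{n+2}+\frac{c^2}{n+1}-\frac{2c^{n+3}}{(n+1)(n+2)(n+3)}$$
with $c=r/2$ and $c=2r/3$:
$$\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|l}
n&J_{2,n}\quad(r\le2)&J_{3,n}\quad(r\le3/2)\\ \hline
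0&-16+24r-12r^2+2r^3&12-24r+16r^2-\frac{32}9r^3\\
1&-12+16r-6r^2+\frac14r^4&9-16r+8r^2-\frac{16}{27}r^4\\
2&-\frac{48}5+12r-4r^2+\frac1{20}r^5&\frac{36}5-12r+\frac{16}3r^2-\frac{64}{405}r^5\\
3&-8+\frac{48}5r-3r^2+\frac1{80}r^6&6-\frac{48}5r+4r^2-\frac{64}{1215}r^6
\end{array}$$
Equation (\ref{eq:mu}) reads $\mu(r)=1-(3+J_{2,1}+J_{3,1})/(2r^2)$, which gives the three expressions for the mean in Theorem 2.

For the variance, collecting powers of $u$ in $w(u)+q_j(u/r)$ gives
\begin{align*}
S_2&=\bigl(-r^4+2r^2-\tfrac{11}6\bigr)J_{2,1}+\bigl(\tfrac32r^4-2-\tfrac2r\bigr)J_{2,2}+\bigl(-\tfrac7{12}r^4-r^2+\tfrac53+\tfrac4{3r^2}\bigr)J_{2,3},\\
S_3&=\bigl(-r^4+2r^2-2\bigr)J_{3,1}+\bigl(\tfrac32r^4-2-\tfrac2r\bigr)J_{3,2}+\bigl(-\tfrac7{12}r^4-r^2+\tfrac53+\tfrac3{2r^2}\bigr)J_{3,3}.
\end{align*}
Also $V=6\int uk^2+\frac1{12}(J_{2,0}+J_{3,0})^2-(J_{2,1}+J_{3,1})^2$. For $3/2\le r\le2$ we have $k=k_2$, and $V$ equals
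$$V_2=\tfrac1{20}(2-r)^5(10+r)+\tfrac13(2-r)^6-\bigl(12-16r+6r^2-\tfrac14r^4\bigr)^2.$$
For $r\le3/2$ we have $k=-(2u-r)^2$ on $[r/2,2r/3]$ and $k=r^2/3-u^2$ on $[2r/3,1]$. These two intervals contribute $\frac{23}{14580}r^6$ and $(1-\frac13r^2)^3-\frac1{729}r^6$ to $6\int uk^2$, so $V$ equals
$$V_3=\bigl(1-\tfrac13r^2\bigr)^3+\tfrac1{4860}r^6+\tfrac13\bigl(2-2r^2+\tfrac79r^3\bigr)^2-\bigl(3-2r^2+\tfrac{37}{108}r^4\bigr)^2.$$
The coefficients of these expressions are listed below; none of them contains $r^7$.
$$\renewcommand{\arraystretch}{1.35}
\begin{array}{c|ccccc|cc}
 &r^4\nu_4&S_2&S_3&V_2&V_3&r^4\nu_4+S_2+V_2&r^4\nu_4+S_2+S_3+V_3\\ \hline
r^{-2}&\frac53&-\frac{32}3&9&0&0&-9&0\\
r^{-1}&-\frac{16}5&32&-\frac{144}5&0&0&\frac{144}5&0\\
1&-\frac{11}{15}&-\frac2{15}&\frac{38}5&-\frac{320}3&-\frac{20}3&-\frac{1613}{15}&\frac1{15}\\
r&0&-\frac{88}3&\frac{88}3&\frac{1408}5&0&\frac{3784}{15}&0\\
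r^2&1&-2&-8&-284&\frac{25}3&-285&-\frac23\\
r^3&0&\frac{112}5&-\frac{112}5&\frac{368}3&\frac{28}{27}&\frac{2176}{15}&\frac{28}{27}\\
r^4&0&-\frac{291}{40}&\frac{211}{18}&-7&-\frac{79}{18}&-\frac{571}{40}&\frac7{120}\\
r^5&0&-\frac{37}{10}&\frac{1586}{405}&-12&-\frac{28}{27}&-\frac{157}{10}&-\frac{133}{162}\\
r^6&0&\frac{109}{48}&-\frac{2629}{729}&\frac{197}{60}&\frac{829}{540}&\frac{1333}{240}&\frac{11647}{58320}\\
r^8&0&-\frac{21}{80}&\frac{784}{1215}&-\frac1{16}&-\frac{1369}{11664}&-\frac{13}{40}&\frac{7739}{29160}\\
r^9&0&\frac3{40}&-\frac{32}{135}&0&0&\frac3{40}&-\frac{35}{216}\\
r^{10}&0&-\frac7{960}&\frac{112}{3645}&0&0&-\frac7{960}&\frac{5467}{233280}
\end{array}$$
The last two columns are $r^4\nu_3(r)$ and $r^4\nu_2(r)$. By (\ref{eq:master}), $\nu=\nu_3$ on $[3/2,2)$ and $\nu=\nu_2$ on $[4/3,3/2)$. On $[1,4/3)$ the last term of (\ref{eq:master}) is also present, and
$$\nu(r)=\nu_2(r)+\frac{243r^6-648r^5-2160r^4+11520r^3-19200r^2+14336r-4096}{8640}=\nu_1(r).$$
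This completes the proof of Theorem 2. $\blacksquare$

\end{document}
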